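# Expected log-likelihoods recover strongly coupled random networks from a few neurons at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled generalized linear models are hard to fit when most neurons go unobserved in each time bin. Under a normal approximation the expected log-likelihood depends only on pairwise moments, so missing spikes can be skipped. We justify this approach for networks of $M$ logistic neurons with one bin of memory and dense, independent Gaussian couplings of any fixed strength. Suppose that $k\ge2$ randomly chosen neurons are observed per bin. For large $M$, an explicit estimator reaches any fixed mean-squared error from $O(M^3/k^2)$ bins. If a white-noise stimulus drives the cells through well-conditioned, linearly independent filters, then $O(M^2/k)$ bins suffice, even for $k=1$. For equal coupling strengths we also prove lower bounds. The second rate is optimal. Without stimulus or offsets, the first rate is optimal for every $k$ at weak coupling, and at every coupling strength when $k/M$ has a positive limit. In that weakly coupled setting, no adaptive measurement of $k$ bits of the current state per bin improves the rate by more than logarithmic factors.

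## 1 Introduction

An imaging device can follow only part of a neural circuit at any moment. Unobserved cells then supply common input to the observed ones, and a model fit to the observed cells mistakes this input for coupling. One remedy is to keep changing the observed set. The likelihood of such a recording, however, is a sum over all the missing spikes.

Ramirez and Paninski (2014), following Paninski (2004) and Park and Pillow (2011), studied the expected log-likelihood (EL) of a generalized linear model (GLM). The EL replaces the nonlinear part of the log-likelihood by its mean over the covariates. They applied it to the stimulus, whose law is known, and returned to the exact likelihood for the coupling terms. Soudry et al. (2015) applied it to the coupling terms as well, treating each cell's input as Gaussian, and used it to fit randomly subsampled ("shotgun") recordings. Their simulations suggested a recording time proportional to $M/\rho^2$ when a fraction $\rho$ of $M$ cells is observed. They also asked how observations might be directed more efficiently. Mézard and Sakellariou (2011) had derived essentially the same estimator by a mean-field argument, and asserted that it is exact for large asymmetric random networks at every coupling strength.

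The usual justification for a Gaussian input is the theorem of Diaconis and Freedman (1984) on typical projections of a fixed distribution. It does not apply here, because the distribution of the spikes is produced by the very weights along which we project. Moreover, each coupling has size $M^{-1/2}$, so covariances must be controlled below that scale, over recordings whose length grows with $M$.

Here we prove that the EL approach recovers dense Gaussian networks at any fixed coupling strength from $O(M/\rho^2)$ bins, even if only two cells are seen at a time. For spontaneous activity we prove matching lower bounds in the regimes stated in Theorem 2. We also show that a sufficiently rich white-noise stimulus lowers the time to the optimal order $M/\rho$. The main tool compares many independent runs of the same network. This comparison controls the fine structure of the covariances from every initial state at once, so no mixing-time bound is needed for the estimator.

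## 2 Results

### 2.1 The coupled GLM and the shotgun design

Let $r_t\in\{-1,1\}^M$ be the responses in bin $t$, with $+1$ denoting a spike. The stimuli $x_t\sim\mathcal N(0,I_p)$ are independent across bins, and $p=0$ is allowed. Given the past and $x_t$, the neurons fire independently, with

$$
\mathbf P(r_{t+1,i}=\pm1)=e^{\pm U_{t,i}-G(U_{t,i})},\qquad U_t=b+\Theta^sx_t+\Theta^Hr_t,\qquad G(u)=\log(2\cosh u).\tag{1}
$$

This logistic GLM is also known as the kinetic Ising model. We assume

$$
\Theta^H=\operatorname{diag}(g)J,\qquad J_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1/M),\qquad |b_i|,\ g_i,\ \|\Theta^s\|_{\rm op},\ p/M\le K.\tag{2}
$$

Here $b$, $g_i\ge0$ and $\Theta^s$ are deterministic and unknown. The known bound $K\ge1$ is fixed but may be arbitrarily large. The matrix $J$ is drawn once. Unless stated otherwise, $r_0$ is arbitrary and may depend on $J$. We write $X_t=(x_t,r_t)$ and $\Theta=(\Theta^s,\Theta^H)$, with rows $\theta_i=(\theta_i^s,\theta_i^H)$.

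In the *shotgun design* we know the stimulus, and in each bin $t=1,\dots,N$ we observe an independent, uniformly chosen set of $k$ neurons. Accuracy is measured by

$$
\mathrm{Err}=M^{-1}\,\mathbf E\|\hat\Theta-\Theta\|_F^2 .
$$

For comparison, setting all couplings to zero incurs an error of $M^{-1}\sum_i g_i^2$.

### 2.2 An estimator based on the expected log-likelihood

Throughout, $Z$ is standard normal and $|\cdot|$ is the Euclidean norm. Put $\mathcal G(u,w)=\mathbf E\,G(u+wZ)$. This is the two-dimensional lookup table of Ramirez and Paninski. For now let $z_t=X_t$, and define

$$
m=\mathbf Er_{t+1},\qquad \Sigma=\operatorname{Cov}(X_t,z_t),\qquad D=\operatorname{Cov}(r_{t+1},z_t).
$$

If the input to neuron $i$ is treated as normal with mean $u$, its EL per bin is

$$
\tilde L_i(u,\theta)=m_iu+D_i^T\theta-\mathcal G\big(u,\sqrt{\theta^T\Sigma\theta}\big).
$$

Let $B=D\Sigma^{-1}$ and $s_i^2=B_i^T\Sigma B_i$, where subscripts denote rows. Setting the gradient to zero gives

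$$
\nabla\mathcal G(u,w)=(m_i,s_i),\qquad \theta=B_i\big/\mathbf E\,G''(u+wZ).\tag{3}
$$

We use the following regularized version of (3).

1. Estimate each first and second moment by its average over $1\le t<N$. Unobserved terms count as zero, and observed terms are divided by their probability of being observed. Form $\hat m,\hat\Sigma,\hat D$ from these moments.
2. Compute $\hat D\hat\Sigma^+$, using the pseudoinverse, and cap its singular values at $5K$. Call the result $\hat B=(\hat B^s,\hat B^H)$.
3. Solve (3) with $\hat m_i$, $\hat B_i$ and $\hat s_i^2=|\hat B_i^s|^2+(1-|\hat m|^2/M)_+|\hat B_i^H|^2$. Set $\hat\theta_i=0$ if there is no solution or if its norm exceeds $5K$.

The simplified variance in step 3 is similar to that of Mézard and Sakellariou. The matrix computations take $O(N(k+p)^2+M^3)$ operations.

We also run these steps with $z_t=(x_t,x_{t-1})$, so that the previous stimulus frame acts as an instrumental variable. This version needs only firing rates and spike-triggered averages at two lags.

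### 2.3 Recording times that suffice at any coupling strength

**Theorem 1.** *Assume (1), (2) and the shotgun design. For every $K$ and $\epsilon>0$ there are $\alpha$ and $M_0$ such that, for $M\ge M_0$, the estimator has $\mathrm{Err}\le\epsilon$ in each of the following cases.*

*(a) $z_t=(x_t,r_t)$, $\ 2\le k\le M$, and $N\ge\alpha M^3/k^2$.*

*(b) $z_t=(x_t,x_{t-1})$, $\ \Theta^s(\Theta^s)^T\succeq K^{-2}I$, $\ 1\le k\le M$, and $N\ge\alpha M^2/k$.*

Part (b) requires $p\ge M$. It applies, for example, when each cell receives its own known noise current. The network is then recovered although no two cells need ever be recorded in the same bin.

### 2.4 Lower bounds on the recording time

**Theorem 2.** *Assume (1) and (2), with $M\ge2$, all $g_i=g>0$, and $r_0$ uniform and independent of $J$. Consider any estimator of $\Theta^H$, which may know the other parameters.*

*(a) If the data consist of the stimulus and any $k$ bits per bin, then $\mathrm{Err}\ge g^2\,4^{-Nk/M^2}$.*

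*In the remaining parts $b=0$ and $p=0$, and $C$ and $g_0>0$ are absolute constants.*

*(b) Take the shotgun design. For every $g$ there is $C_g$ such that, if $M\to\infty$, $k/M\to\rho>0$ and $N/M\to\alpha<\infty$, then*

$$
\liminf\mathrm{Err}\ge g^2e^{-C_g\alpha\rho^2}.
$$

*If $g\le g_0$, then $\mathrm{Err}\ge g^2\exp(-CNk^2/M^3)$ for all $M,N,k$.*

*(c) Let $g\le g_0$. Let the measurement $W_t\in\{0,1\}^k$ be any function of $r_t$, the earlier measurements and independent randomness. Then*

$$
\mathrm{Err}\ge\frac{g^2}{1+Cg^2Nk^2\log^3(MN)/M^3}.
$$

Theorems 1(a) and 2(b) establish the scaling law of Soudry et al. for these networks. In the regimes of Theorem 2(b), exact Bayesian inference over the missing spikes saves at most a constant factor at any fixed small error. Part (c) covers adaptive scanning and quantized projections of the population activity.

### 2.5 Accuracy of the normal approximation in a recurrent network

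Given $J$, the chain $r_t$ has a unique stationary law. Let $\bar m$ be its mean, and set

$$
u=b+\Theta^H\bar m,\qquad w_i^2=|\theta_i^s|^2+g_i^2(1-|\bar m|^2/M),\qquad a_i=\mathbf E\,G''(u_i+w_iZ),\qquad A=\operatorname{diag}(a).
$$

Theorem 1 rests on the next result. Here $\mathbf E_J$ denotes expectation given $J$, and $\|\cdot\|_*$ is the sum of the singular values.

**Theorem 3.** *Take any sequence of models satisfying (1) and (2), with $M\to\infty$. Fix $\epsilon>0$ and a function $f$ with bounded first and second derivatives. There is $L$ such that, with probability tending to one over $J$, the following hold for every law of $r_0$ and every $t\ge L$:*

$$
|\mathbf E_Jr_t-\bar m|\le\epsilon\sqrt M,\qquad \frac1M\sum_i\big|\mathbf E_Jf(U_{t,i})-\mathbf E_Zf(u_i+w_iZ)\big|\le\epsilon,\tag{4}
$$

$$
\big\|\operatorname{Cov}_J\big(r_{t+1}-A\Theta X_t,\ (x_t,r_t,x_{t-1})\big)\big\|_*\le\epsilon M.\tag{5}
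$$

In particular, (5) is a rigorous form of the Mézard–Sakellariou relation $D=A\Theta\Sigma$.

## 3 Conclusion

For dense Gaussian networks, the EL extends from the stimulus to covariates that the network generates itself. In the regimes covered by the lower bounds, subsampling multiplies the recording time by $\rho^{-2}$ for spontaneous activity, and by only $\rho^{-1}$ under a rich stimulus.

Several earlier lines of work are related. Roudi and Hertz (2011) gave weak-coupling inversions, and Bachschmid-Romano and Opper (2015) computed learning curves for complete recordings by the replica method. Clark (2026) and Wakhloo (2026) derive linear descriptions of covariances in nonlinear random networks by cavity and diagrammatic methods; see also Wakhloo and Mizera (2026) on spiking networks. Rigorous mean-field limits on bounded time intervals go back to Ben Arous and Guionnet (1995) and Moynot and Samuelides (2002). The cost of subsampling has been analyzed for linear autoregressions, where the moment equations are exact (Rao et al., 2016; Dalle and De Castro, 2021). Nykamp (2007) and Lepperød et al. (2023) use stimulation to separate coupling from common input.

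Our proofs do not cover longer filters, refractoriness, Dale's law or correlated reciprocal weights. The centering of the spikes at $\pm1$ is also part of the assumed ensemble. At strong coupling, we leave open Theorem 2(b) for $k=o(M)$, and Theorem 2(c).

## 4 Appendix: methods

### 4.1 The mean-field map and a concentration bound

For vectors in $\mathbb R^M$, write $\langle y,z\rangle=y^Tz/M$ and $\|y\|=|y|/\sqrt M$. For a diagonal matrix, $\|\Lambda\|$ is this norm of its diagonal. Constants $C,c$ depend only on $K$ and on the test functions, unless a subscript shows otherwise.

"With high probability" (whp) means with probability tending to one over $J$, along any sequence of models satisfying (2). The event $\mathcal E=\{\|J\|_{\rm op}\le3\}$ fails with probability at most $e^{-M/2}$ (Davidson and Szarek, 2001). Bounds for fixed $J$ are stated on $\mathcal E$. A vector $Y$ is $\sigma$-sub-Gaussian if $\mathbf Ee^{y^T(Y-\mathbf EY)}\le e^{\sigma^2|y|^2/2}$ for all $y$.

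Define

$$
\phi_i(h)=\mathbf E\tanh(b_i+g_ih+|\theta_i^s|Z),\quad \Phi_i(h,v)=\mathbf E\phi_i(h+\sqrt vZ),\quad V_i(h,v)=\operatorname{Var}\phi_i(h+\sqrt vZ).
$$

These depend on $i$ only through $\omega_i=(b_i,g_i,|\theta_i^s|)$, and they act on vectors coordinatewise. The derivatives of $\Phi_i$ of each fixed order are bounded, since $\partial_v\Phi_i=\frac12\partial_h^2\Phi_i$. On the ball $\|m\|\le1$ define the $C$-Lipschitz map

$$
F(m)=\Phi(Jm,v(m)),\qquad v(m)=1-\|m\|^2.
$$

The arguments of $\tanh$ have mean square at most $C$ on average over $i$. The inequalities of Jensen and Markov therefore give $M^{-1}\sum_i(V_i+\Phi_i^2)\le\kappa$ at $(Jm,v(m))$, for a constant $\kappa<1$. Hence

$$
v(Fm)\ge1-\kappa,\qquad \frac1M\sum_iV_i((Jm)_i,v(m))\le\kappa\,v(Fm).\tag{6}
$$

By the Hermite expansion, conditioning on $Z$ explains at most a fraction $e/(e+v)$ of the variance of a function of $\sqrt eZ+\sqrt vZ'$. Rearranging, and then letting $e\to0$, gives

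$$
\operatorname{Var}\Phi_i(h+\sqrt eZ,v)\le\frac ev\,\mathbf EV_i(h+\sqrt eZ,v),\qquad v\,(\partial_h\Phi_i)^2\le V_i.\tag{7}
$$

Let $P$ be the transition operator of $r_t$, and let $r^{(j)}$ be $r$ with coordinate $j$ flipped. Put

$$
\operatorname{Lip}(f)^2=\max_r\sum_j\big(f(r^{(j)})-f(r)\big)^2.
$$

Under any product law on the cube, $f$ is $C\operatorname{Lip}(f)$-sub-Gaussian with an absolute constant, and $\operatorname{Var}f\le\operatorname{Lip}(f)^2$ (Boucheron et al., 2013, Theorems 6.7 and 3.1).

**Lemma 4.** *We have $\operatorname{Lip}(Pf)\le C\operatorname{Lip}(f)$. The factor is at most $1/2$ if all $g_i\le g_0$, for an absolute $g_0>0$. Given $J$ and $r_0$, the vector $r_t$ is $C_t$-sub-Gaussian.*

*Proof.* Fix the present state $r$ and stimulus, and let $U$ be the input. Flipping $r_j$ adds $\Delta_{ij}=-2r_j\Theta^H_{ij}$ to $U_i$. The likelihood ratio for the next state is

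$$
L_j=\prod_i(1+d_{ij}\chi_i),\qquad d_{ij}=\frac{\sinh\Delta_{ij}}{\cosh(U_i+\Delta_{ij})}=\frac{\Delta_{ij}}{\cosh U_i}+O(\Delta_{ij}^2),
$$

where the $\chi_i$ are the standardized responses. The row and column sums of $(\Delta_{ij}^2)$ are at most $4\|\Theta^H\|_{\rm op}^2$. So $\|d\|_{\rm op}\le C\|\Theta^H\|_{\rm op}$, with an absolute constant when $\|\Theta^H\|_{\rm op}\le1$.

The covariance matrix of $(L_j)$ has entries $\prod_i(1+d_{ij}d_{il})-1$. It is dominated by $\sum_{n\ge1}(d^Td)^{\circ n}/n!$, where powers are entrywise, because the extra terms with repeated indices are positive semidefinite. Its norm is therefore at most $\exp(\|d\|_{\rm op}^2)-1$. Thus

$$
\sum_j\operatorname{Cov}(L_j,f)^2\le\big(e^{\|d\|_{\rm op}^2}-1\big)\operatorname{Lip}(f)^2.
$$

Averaging over the stimulus proves the first two claims.

The gradient of $\mathbf E[f(r_{t+1})\mid U_t]$ in $U_t$ is $\operatorname{Cov}(r_{t+1},f\mid U_t)$, which has norm at most $\operatorname{Lip}(f)$. Gaussian concentration in $x_t$ then shows that $f(r_{t+1})$ is $C\operatorname{Lip}(f)$-sub-Gaussian given $r_t$. Apply this to the increments of the martingale $P^{t-s}f(r_s)$, with $f$ linear. ∎

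### 4.2 The normal approximation over a bounded time

**Proposition 5.** *Fix $t\ge1$ and functions $f_i$ with uniformly bounded first and second derivatives. For an initial state $r_0$, put $m_s=F^sr_0$, $h=Jm_t$, $v=v(m_t)$, $z=(r_t,x_{t-1})$, and*

$$
\psi_i(y)=\phi_i(y)-\Phi_i(h_i,v)-(y-h_i)\,\partial_h\Phi_i(h_i,v).
$$

*Whp, for all $2^M$ initial states,*

$$
|\mathbf E_Jr_t-m_t|^2+|\mathbf E_Jf(Jr_t)-\mathbf E_Zf(h+\sqrt vZ)|^2\le C_t\sqrt M,\tag{8}
$$

$$
\|\operatorname{Cov}_J(\psi(Jr_t),z)\|_F^2\le C_tM^{15/16}.\tag{9}
$$

*Proof.* Constants here may depend on $t$. We repeatedly use a *transfer rule*. If variables $Y(r_0)$ satisfy $\mathbf Ee^{Y(r_0)}\le1$, with $J$ averaged out, then whp $\mathbf E_JY(r_0)\le2M$ for every $r_0$. This follows from Markov's inequality, a union bound and Jensen's inequality.

*Conditioning.* Fix $r_0$. Reveal $Jm_0,\dots,Jm_t$. Then run $n\ge\sqrt M$ independent copies of the network from $r_0$, one after another, revealing $Jr_0^j,\dots,Jr_t^j$ in copy $j$.

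Let $\mathcal F_s^j$ contain everything generated before $Jr_s^j$ is revealed. Let $\Pi_s^j$ project onto the span of the vectors already multiplied by $J$, and put $\tilde r_s^j=\Pi_s^jr_s^j$. Gaussian conditioning, as in Bolthausen (2014), gives

$$
Jr_s^j=J\tilde r_s^j+\sqrt{v(\tilde r_s^j)}\,Z,\qquad Z\sim\mathcal N(0,I_M)\ \text{given }\mathcal F_s^j.\tag{10}
$$

Hence $\xi_s^j=r_{s+1}^j-F(\tilde r_s^j)$ is conditionally centered and $C$-sub-Gaussian.

A centered $C$-sub-Gaussian vector $\xi$ satisfies $\mathbf Ee^{c|\Pi\xi|^2}\le e^{\operatorname{rank}\Pi}$ for every fixed projection $\Pi$. The projection $\Pi_{s+1}^j$ is $\mathcal F_s^j$-measurable and has rank at most $Cn$. Multiplying these bounds over $j$ and using the transfer rule gives

$$
\sum_j\mathbf E_J|\Pi_{s+1}^j\xi_s^j|^2\le C(n^2+M).
$$

Now $\tilde r_0^j=m_0$ and $\tilde r_{s+1}^j-m_{s+1}=\Pi_{s+1}^j(\xi_s^j+F\tilde r_s^j-Fm_s)$. Induction on $s$ yields

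$$
\frac1n\sum_j\mathbf E_J|\tilde r_t^j-m_t|^2\le Cn.\tag{11}
$$

*Means.* Let $\bar f^j=\mathbf E[f(Jr_t^j)\mid\mathcal F_t^j]$. By (10), it lies within $C|\tilde r_t^j-m_t|$ of $\mathbf E_Zf(h+\sqrt vZ)$. The martingale sum $n^{-1/2}\sum_j(f(Jr_t^j)-\bar f^j)$ is $C$-sub-Gaussian. By the transfer rule, its mean square given $J$ is at most $CM$.

The second term in (8) is therefore at most $C(n+M/n)$. Take $n=\lceil\sqrt M\rceil$. The first term in (8) is the case $f=\phi$ at time $t-1$, and it vanishes for $t=1$.

*Covariances.* Let $\Gamma$ be the matrix in (9). Take $n=\lceil M^{3/4}\rceil$ and run $2n$ pairs of copies $(j',j)$, with $j'$ just before $j$. Put $\psi^j=\psi(Jr_t^j)$ and $\zeta^j=z^j-z^{j'}$. Define

$$
\hat\Gamma=\frac1{2n}\sum_{j\le n}(\psi^j-\psi^{j'})(\zeta^j)^T,\qquad y^j=\hat\Gamma\zeta^j\quad(j>n).
$$

Given $J$ the copies are independent, so

$$
\mathbf E_J[(y^j)^T\psi^j]=\|\Gamma\|_F^2.\tag{12}
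$$

By Lemma 4, $\zeta^j$ and each $\psi_i^j-\psi_i^{j'}$ are $C$-sub-Gaussian given $J$. In particular $|\Gamma_i|\le C$. Given also $\zeta^j$, the entry $y_i^j$ averages $n$ independent terms with mean $\Gamma_i^T\zeta^j$ and $L^{32}$ norm at most $C|\zeta^j|$. The Marcinkiewicz–Zygmund inequality gives

$$
(\mathbf E_J|y_i^j|^{32})^{1/32}\le C\sqrt{M/n}\le CM^{1/8}.\tag{13}
$$

Let $\bar\psi^j=\mathbf E[\psi^j\mid\mathcal F_t^j]$. Since $y^j$ is $\mathcal F_t^j$-measurable, (10) allows us to apply the transfer rule to

$$
\lambda\sum_{j>n}(y^j)^T(\psi^j-\bar\psi^j)-C\lambda^2\sum_{j>n}|y^j|^2.
$$

By (13), $\sum_{j>n}\mathbf E_J|y^j|^2\le CM^2$. Taking $\lambda=M^{-1/2}$ gives

$$
\frac1n\sum_{j>n}\mathbf E_J(y^j)^T(\psi^j-\bar\psi^j)\le CM^{3/4}.\tag{14}
$$

It remains to bound $\bar\psi^j$. The function $(y,v')\mapsto\mathbf E_Z\psi_i(y+\sqrt{v'}Z)$ and its $y$-derivative both vanish at $(h_i,v)$. Taylor's theorem bounds the $\ell_1$ norm:

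$$
|\bar\psi^j|_1\le C|\tilde r_t^j-m_t|^2+CM|v(\tilde r_t^j)-v|\le C|\tilde r_t^j-m_t|^2+C|m_t^T(r_t^j-m_t)|.
$$

This is always at most $CM$. By (11), (8) and Lemma 4, its mean given $J$, averaged over $j$, is at most $CM^{3/4}$. Its $L^{32/31}$ norm under the same average is thus at most $CM^{3/4+1/32}$. By (13), $\max_i|y_i^j|$ has $L^{32}$ norm at most $CM^{1/8+1/32}$. Hölder's inequality gives

$$
\frac1n\sum_{j>n}\mathbf E_J(y^j)^T\bar\psi^j\le CM^{15/16}.
$$

Together with (12) and (14), this proves (9). ∎

### 4.3 Passing from bounded times to long recordings

Fully asymmetric networks are expected to have no frozen states (Crisanti and Sompolinsky, 1988). We need the following uniform form of this expectation.

**Proposition 6.** *For every $\epsilon>0$ there is $L$ such that, whp, $\|F^Lr-F^Lr'\|\le\epsilon$ for all $r,r'\in\{-1,1\}^M$.*

The proof uses three lemmas.

**Lemma 7.** *Fix $\ell$. Uniformly over diagonal matrices with entries bounded by a fixed constant, in probability,*

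$$
\frac1M\sum_i\Big(|e_i^TJ\Lambda_1\cdots J\Lambda_\ell|-\prod_j\|\Lambda_j\|\Big)^2\to0.
$$

*Proof.* Fix the $\Lambda_j$ and a unit vector $y_0$, and put $y_j=\Lambda_jJ^Ty_{j-1}$. Suppose the projection of $y_{j-1}$ on the earlier vectors is $o(1)$ in probability. Gaussian conditioning then gives $y_j=|y_{j-1}|\Lambda_jZ/\sqrt M+o(1)$, with a fresh normal vector $Z$. So $y_j$ has the same property, and $|y_j|=|y_{j-1}|\|\Lambda_j\|+o(1)$. All errors are uniform in $y_0$ and the $\Lambda_j$. This proves the claim for each fixed choice.

On $\mathcal E$, the square root of the displayed quantity is bounded and is $C_\ell/\sqrt M$-Lipschitz in $J$ for the Frobenius norm. Gaussian concentration, applied to a bounded Lipschitz extension, shows that a fixed deviation has probability $e^{-\Omega(M^2)}$. The quantity is also Lipschitz in the $\Lambda_j$ for the maximum norm. A union bound over a net of size $e^{O(M)}$ completes the proof. ∎

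Let $R(q)=M^{-1}\sum_i\mathbf E\phi_i(Z)\phi_i(Z')$, where $Z,Z'$ are standard normal with correlation $q$. The next lemma shows that every nearly closed orbit obeys the usual overlap recursion. Its proof is a smoothed analogue of counting equilibria by their expected number (Wainrib and Touboul, 2013).

**Lemma 8.** *For every $\eta>0$ there are $\delta>0$ and $\ell_0$ such that the following holds whp for each fixed $\ell\ge\ell_0$. If $m^1,m^2$ lie in the range of $F$ and $\|F^\ell m^j-m^j\|\le\delta$ for $j=1,2$, then*

$$
\big|\langle F^{s+1}m^1,F^{s+1}m^2\rangle-R(\langle F^sm^1,F^sm^2\rangle)\big|\le\eta\qquad(0\le s<\ell).\tag{15}
$$

*Proof.* Fix $\beta\in(\sqrt\kappa,1)$, and let $\sigma$ be small in terms of $\eta$. Set $\sigma_t=\sigma\beta^t$ and $\delta=\sigma^2$, and choose $\ell_0$ with $\beta^{\ell_0}\le\sigma$.

Take numbers $v_t^j$, for $j=1,2$ and $0\le t<\ell$, from a finite grid in $[0,1]$ of mesh $\sigma_\ell^2$. For vectors $y_t^j\in\mathbb R^M$, put $\mu_{t+1}^j=\Phi(y_t^j,v_t^j)$, and close the loop by setting $\mu_0^j=\mu_\ell^j$. Define

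$$
p_J(y)=\prod_{j,t}\mathcal N(y_t^j;J\mu_t^j,\sigma_t^2I),\qquad \mathcal Z=\int_{\mathcal A}p_J(y)\,dy.
$$

Here $\mathcal A$ is the set, independent of $J$, on which

$$
|\langle\mu_{s+1}^1,\mu_{s+1}^2\rangle-R(\langle\mu_s^1,\mu_s^2\rangle)|\ge\eta/2,\qquad \big|\|\mu_s^j\|^2+v_s^j-1\big|\le\sqrt\sigma\quad(j=1,2).
$$

*Upper bound on $\mathcal Z$.* Let $y_i\in\mathbb R^{2\ell}$ collect the $i$th coordinates. Averaging over $J$ gives $\mathbf Ep_J(y)=\prod_i\mathcal N(y_i;0,Q(y))$, where $Q(y)$ is the Gram matrix of the $\mu_t^j$ plus $\operatorname{diag}(\sigma_t^2)$.

These matrices lie in a compact set of positive definite matrices. Partition it into finitely many cells, each with a matrix $Q'$ such that $Q\preceq Q'\preceq(1+\sigma/\ell)Q$ on the cell. There $\mathbf Ep_J(y)\le e^{\sigma M}\prod_i\mathcal N(y_i;0,Q')$.

Under this product law, $\langle\mu_{s+1}^1,\mu_{s+1}^2\rangle$ averages $M$ independent terms in $[-1,1]$. The expectation of $\phi_i(Y)\phi_i(Y')$, for a centered Gaussian pair, is Lipschitz in its covariance matrix. So for $y\in\mathcal A$ belonging to the cell, the mean of this average is within $C\sqrt\sigma\le\eta/4$ of $R(\langle\mu_s^1,\mu_s^2\rangle)$. Hoeffding's inequality gives

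$$
\mathbf E\mathcal Z\le C_{\ell,\sigma}\exp(\sigma M-\eta^2M/32).
$$

Hence, whp, $\mathcal Z\le e^{-\eta^2M/50}$ for every $s$ and every choice from the grid.

*Lower bound if (15) fails.* We drop the index $j$. Put $m_t=F^tm$, take $v_t$ nearest to $v(m_t)$, and let $\Lambda_t=\operatorname{diag}\partial_h\Phi(Jm_t,v(m_t))$. Let $p'$ be the Gaussian density of

$$
y_t=Jm_t+\xi_t,\qquad \xi_0=\sigma_0Z_0,\qquad \xi_t=J\Lambda_{t-1}\xi_{t-1}+\sigma_tZ_t,
$$

where the $Z_t$ are independent standard normal vectors.

By (6) and (7), $\|\Lambda_t\|^2\le\kappa v(m_{t+1})/v(m_t)$. A product of $n$ consecutive such factors is at most $C\kappa^n$. Lemma 7 therefore gives

$$
\Big(\frac1M\sum_i(\operatorname{Var}\xi_{t,i})^2\Big)^{1/2}\le C\sum_{n\le t}\kappa^n\sigma_{t-n}^2+o(1)\le C\sigma_t^2,\tag{16}
$$

with $C$ independent of $\ell$.

Write $y_t-J\mu_t=\sigma_tZ_t-\Delta_t$. For $t\ge1$, $\Delta_t$ is $J$ times the Taylor remainder $\mu_t-m_t-\Lambda_{t-1}\xi_{t-1}$. Also $\Delta_0=J(\mu_\ell-m_0)$. By (16) and the choices of $\delta$ and $\ell_0$, in both cases $\mathbf E_{p'}\|\Delta_t\|^2\le C\sigma_t^4$. Consequently

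$$
\mathbf E_{p'}\Big|\log\frac{p_J}{p'}\Big|\le\sum_{j,t}\mathbf E_{p'}\Big(\frac{|Z_t||\Delta_t|}{\sigma_t}+\frac{|\Delta_t|^2}{2\sigma_t^2}\Big)\le C\sigma M.
$$

We also have $\mathbf E_{p'}\|\mu_t-m_t\|\le C\sigma$ for $0\le t\le\ell$. Since (15) fails, $p'(\mathcal A)\ge3/4$ for small $\sigma$. Markov's inequality now gives $\mathcal Z\ge\frac12e^{-4C\sigma M}$. For small $\sigma$ this contradicts the upper bound. ∎

**Lemma 9.** *Fix $n$ and a bounded Lipschitz function $f$. For states $r^1,r^2$, let $Q$ be the Gram matrix of the vectors $F^tr^j$, $0\le t\le n$. Let $h_i$ collect the $i$th coordinates of their images under $J$. Whp, for all $r^1,r^2$,*

$$
\frac1M\sum_if(\omega_i,h_i)\le3+\log\Big(\frac1M\sum_i\mathbf E_{Y\sim\mathcal N(0,Q)}e^{f(\omega_i,Y)}\Big).
$$

*Proof.* Orthonormalize the vectors in order, choosing any new direction if one is redundant. Gaussian conditioning gives $h_i=TZ_i$, where the $Z_i$ are independent standard normal vectors and the random matrix $T$ satisfies $TT^T=Q$.

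For a deterministic $T$, the Chernoff bound gives the inequality with $2$ in place of $3$, except with probability $e^{-2M}$. Take a union bound over the $4^M$ pairs of states and a finite net of matrices $T$. On $\mathcal E$ we have $M^{-1}\sum_i|Z_i|^2\le C_n$, so passing to a fine enough net costs at most $1$. ∎

*Proof of Proposition 6.* Suppose that no $L$ works for some $\epsilon$.

*Step 1: a limiting pair of orbits.* For each $L$, choose a large $M$, a matrix $J\in\mathcal E$ and states with $\|F^Lr^1-F^Lr^2\|>\epsilon$. We may also require $J$ to satisfy any finite list of conclusions of Lemmas 8 and 9, and we let this list grow with $L$.

For $\tau=(t,j)$, put $m_\tau=F^{L+t}r^j$ and $\tau+1=(t+1,j)$. Along a diagonal subsequence:

- the overlaps $\langle m_\tau,m_{\tau'}\rangle$ converge to limits $Q(\tau,\tau')$, for all $\tau,\tau'\in\mathbb Z\times\{1,2\}$;
- the empirical law of $(\omega_i,((Jm_\tau)_i)_\tau)$ converges to a law $\nu$ for $(\omega,(h_\tau)_\tau)$;
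- $R$ converges uniformly to a function that we still call $R$.

Let $\gamma$ give $\omega$ the same marginal, and make $(h_\tau)$ an independent centered Gaussian process with covariance $Q$. Apply Lemma 9 to a countable family of test functions that suffices for the variational formula for relative entropy. This gives $\mathrm{KL}(\nu\|\gamma)\le3$, so $\nu\ll\gamma$.

*Step 2: the orbits are relatively compact.* Let $\mathcal H$ be the closed span of the $h_\tau$ in $L^2(\gamma)$, and let $\Pi_n$ project onto the span of those with $|t|\le n$. Put

$$
v_\tau=1-Q(\tau,\tau)\ge1-\kappa,\qquad e_\tau^n=\|h_\tau-\Pi_nh_\tau\|_{\mathcal H}^2,\qquad \Omega=\lim_n\sup_\tau e_\tau^n/v_\tau.
$$

We show that $\Omega=0$. Since $\Pi_n\to I$ uniformly on compact sets, every compact $\mathcal C\subset\mathcal H$ satisfies

$$
\Omega\le\sup_\tau\operatorname{dist}(h_\tau,\mathcal C)^2/v_\tau.\tag{17}
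$$

Let $Y_\tau=\Phi_\omega(h_\tau,v_\tau)$. Then $\mathbf E_\nu Y_\tau Y_{\tau'}=Q(\tau+1,\tau'+1)$. So there is a linear contraction $T:L^2(\nu)\to\mathcal H$ with $TY_\tau=h_{\tau+1}$.

Let $\nu_n$ have density $\mathbf E_\gamma[d\nu/d\gamma\mid\omega,(h_\tau)_{|t|\le n}]$ with respect to $\gamma$. By martingale convergence, $\nu_n\to\nu$ in total variation. Under $\nu_n$, given these same variables, $h_\tau$ is $\mathcal N(\Pi_nh_\tau,e_\tau^n)$. Put $\bar Y_\tau=\Phi_\omega(\Pi_nh_\tau,v_\tau+e_\tau^n)$. Using (7) under $\nu_n$ and the limit of (6) under $\nu$, we obtain

$$
\mathbf E_\nu(Y_\tau-\bar Y_\tau)^2\le\kappa\,v_{\tau+1}\,e_\tau^n/v_\tau+C\|\nu-\nu_n\|_{\rm TV}.
$$

For fixed $n$, the $\bar Y_\tau$ depend continuously on finitely many bounded parameters. They therefore form a relatively compact set in $L^2(\nu)$. Apply (17) to the closure of its image under $T$, and let $n\to\infty$. This gives $\Omega\le\kappa\Omega$, so $\Omega=0$. Thus the closure $\mathcal K$ of $\{h_\tau\}$ in $\mathcal H$ is compact.

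*Step 3: recurrence.* The function $R$ is a power series with nonnegative coefficients, and $R(1)<1$. The iterates $R^n(1)$ decrease to a fixed point $q_*$, and convexity gives $R'(q_*)<1$. Since $|R^n(q)|\le R^n(1)$ and $|R'(q)|\le R'(|q|)$, we have $R^n\to q_*$ uniformly on $[-1,1]$.

Because $F$ is Lipschitz, the shift $h_\tau\mapsto h_{\tau+1}$ extends to a continuous map $S$ of $\mathcal K$. By continuity, Lemma 8 holds for $S$ whenever its hypothesis holds with strict inequality.

Call a point recurrent if its forward orbit returns arbitrarily close to it at arbitrarily late times. If a pair $(y,y')$ is recurrent for $S\times S$, Lemma 8 shows that its three inner products evolve exactly by $R$. They all tend to $q_*$, so recurrence forces $y=y'$.

Applying this to $(y,Sy)$ shows that every recurrent point is fixed. Applying it to two fixed points shows that there is at most one. By Birkhoff's recurrence theorem, every nonempty compact forward-invariant set contains a recurrent point. Hence there is exactly one, say $y_*$.

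The accumulation points of $(h_{(t,1)},h_{(t,2)})$ as $t\to+\infty$ form such a set for $S\times S$. So do those as $t\to-\infty$. Both sets therefore contain $(y_*,y_*)$.

It follows that every time lies on a segment of this pair of orbits that closes as accurately as we wish. By Lemma 8, the three inner products evolve exactly by $R$ for all $t\in\mathbb Z$. They must then all equal $q_*$. Hence $h_{(0,1)}=h_{(0,2)}$, although their distance is at least $\epsilon$. ∎

### 4.4 Proof of Theorem 3

It suffices to obtain the bounds with $C\epsilon$ in place of $\epsilon$. Take $L\ge1$ from Proposition 6. Since the initial law is arbitrary, the Markov property lets us assume $t=L$.

The vector $\bar m$ is an average of the vectors $\mathbf E_J[r_L\mid r_0]$. Proposition 6 and (8) therefore give, for every $r_0$,

$$
\|m_L-\bar m\|+\|\mathbf E_J[r_L\mid r_0]-\bar m\|\le C\epsilon.\tag{18}
$$

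This proves the first part of (4). For the second, apply (8) to $f_i(y)=\mathbf Ef(b_i+g_iy+|\theta_i^s|Z)$ and use (18).

Let $\eta=r_{L+1}-A\Theta X_L$. Gaussian integration by parts gives

$$
\operatorname{Cov}_J(\eta,x_L)=\operatorname{diag}\big(\mathbf E_JG''(U_{L,i})-a_i\big)\Theta^s.
$$

By (4) with $f=G''$, its nuclear norm is at most $C\epsilon M$.

For $z=(r_L,x_{L-1})$, we may replace $\eta$ by $\phi(Jr_L)-A\Theta^Hr_L$. Note that $g_ia_i=\partial_h\Phi_i((J\bar m)_i,v(\bar m))$. Given $r_0$, this vector therefore equals

$$
\psi(Jr_L)+\Delta Jr_L+\text{constant},
$$

where $\Delta$ is diagonal, has bounded entries, and satisfies $\|\Delta\|\le C\epsilon$ by (18). We use the general bound

$$
\|\operatorname{Cov}(y,z)\|_*^2\le\operatorname{tr}\operatorname{Cov}(y)\,\operatorname{tr}\operatorname{Cov}(z).\tag{19}
$$

The law of total covariance, conditioning on $r_0$, leaves three terms. The covariance of the conditional means contributes at most $C\epsilon M$, by (18) and (19). The term with $\psi$ contributes $o(M)$, by (9).

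For the last term, put $Y_i=(Jr_L)_i$ and condition on $r_0$. Lemma 4 gives

$$
|\mathbf E_Je^{\mathrm i\lambda Y_i}|^2=1-\lambda^2\operatorname{Var}_JY_i+O(C_L\lambda^4).
$$

Applying (8) to $\cos\lambda y$ and $\sin\lambda y$ then shows that

$$
\frac1M\sum_i|\operatorname{Var}_JY_i-v(m_L)|\le C_L\lambda^2+o(1).
$$

Choose $\lambda$ with $C_L\lambda^2\le\epsilon^2$. Then $\sum_i\Delta_{ii}^2\operatorname{Var}_JY_i\le C\epsilon^2M$, and (19) bounds the last term by $C\epsilon M$. ∎

### 4.5 Proof of Theorem 1

Each product needed in step 1 is observed with probability at least $\pi$, where $\pi=k^2/(2M^2)$ in case (a) and $\pi=k/M$ in case (b). It suffices to prove $\mathrm{Err}\to0$ along any sequence with $M\to\infty$ and $N\pi/M\to\infty$. Put $B=A\Theta$, so that $\|B\|_{\rm op}\le4K$.

*Moments.* Fix $\epsilon$, and take $L$ from Theorem 3 with $f=\tanh$. From the $t$th term of each empirical moment, subtract its conditional mean given $J$ and the history up to $r_{t-L}$. The differences have variance at most $C/\pi$ and are uncorrelated at lags exceeding $L$.

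Let $\Sigma,D$ now denote the covariances at time $L$ for the chain started from the empirical law of $r_0,\dots,r_{N-1-L}$. Theorem 3 applies to this random law, since it holds for all laws at once. Each estimated moment has mean-squared error at most $C_L/(N\pi)=o(1/M)$ relative to this chain, including the effect of the first $L$ terms. Hence, in probability,

$$
\|\hat\Sigma-\Sigma\|_*=o(M),\qquad \|\hat D-B\hat\Sigma\|_*\le\epsilon M+o(M).\tag{20}
$$

By (4), and since $\epsilon$ is arbitrary, we also have, in probability,

$$
\|\hat m-\bar m\|\to0,\qquad \frac1M\sum_i|\hat m_i-\partial_u\mathcal G(u_i,w_i)|\to0.\tag{21}
$$

*Inversion.* Let $\Lambda=\operatorname{diag}(\mathbf E_JG''(U_{L-1,i}))$ for the same chain. The matrix $\Sigma$ is block diagonal, with first block $I_p$. Its second block dominates $\Lambda$ in case (a), and equals $\Lambda\Theta^s$ in case (b).

Fix $\delta\in(0,1)$. Since $\mathbf E_J\|U_{L-1}\|^2\le C$, all but $\delta M$ diagonal entries of $\Lambda$ exceed a positive constant depending only on $\delta$ and $K$. So all but $\delta M$ of the $p+M$ singular values of $\Sigma$ exceed some $2c_\delta>0$, which does not depend on $L$.

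Take $\epsilon=c_\delta\delta^2/2$. The following statements hold with probability tending to one. Let $\Pi$ project onto the left singular vectors of $\hat\Sigma$ with singular value at least $c_\delta$. By (20) and Weyl's inequality, $\Pi$ has corank at most $2\delta M$. Moreover,

$$
\|(\hat D\hat\Sigma^+-B)\Pi\|_*=\|(\hat D-B\hat\Sigma)\hat\Sigma^+\Pi\|_*\le\delta^2M.
$$

Thus $\hat D\hat\Sigma^+-B$ has at most $3\delta M$ singular values above $\delta$. The cap in step 2 is therefore a change of rank at most $3\delta M$. So $\hat B-B$ has at most $6\delta M$ singular values above $\delta$, and none above $9K$. Letting $\delta\to0$ gives $M^{-1}\|\hat B-B\|_F^2\to0$ in probability.

*Gains.* The rows of $J$ have norms tending uniformly to one. Hence $\hat s_i-a_iw_i\to0$ on average over $i$, and $a_iw_i=\partial_w\mathcal G(u_i,w_i)$.

The Hessian of $\mathcal G$ is positive definite on $\mathbb R^2$, so $\nabla\mathcal G$ is a diffeomorphism onto an open set. For each $\delta$, all but $\delta M$ of the points $(u_i,w_i)$ lie in a fixed compact set, on which $a_i$ is bounded below. With (21), it follows that (3) is solvable and $|\hat\theta_i-\theta_i|\to0$, outside a vanishing fraction of the rows.

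On $\mathcal E$ every row error is at most $9K$. The contribution of $\mathcal E^c$ to the expectation vanishes. Therefore $\mathrm{Err}\to0$. ∎

### 4.6 Exponential stability without stimulus or offsets

**Lemma 10.** *Let $b=0$, $p=0$ and $g_i=g$. There are $C_g$ and $\beta<1$ such that, whp, for all $\ell$, all states $r$ and all vectors $y$,*

$$
\|F^\ell r\|\le C_g\beta^\ell,\qquad \operatorname{Lip}(y^TF^\ell)\le C_g\beta^\ell|y|.
$$

*Proof.* Constants here may depend on $g$. The map $F$ is odd. Put $a=\mathbf E[Z\tanh(gZ)]<0.8$. Any average of the Jacobians $\nabla F(m)$ over points with $\|m\|\le\epsilon$ has the form $(aI+\Delta)J+E$. Here $\Delta$ is diagonal with bounded entries, and $\|\Delta\|+\|E\|_{\rm op}\le C\epsilon$.

We claim that, for suitable $n$ and $\epsilon$, whp every product of $n$ such matrices has norm at most $1/2$. Bai and Yin (1986) proved that $\limsup_M\|J^j\|_{\rm op}\le j+1$ almost surely for each fixed $j$. Expand the product. The terms with no $E$ and at most one $\Delta$ total at most $Cn^3a^{n-1}$. Fix $n$ so that this is below $1/4$. The terms containing $E$ total at most $C_n\epsilon$.

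Every other term contains a factor $\Delta J^j\Delta'$ with $1\le j\le n$. At most $C\epsilon M$ entries of each diagonal matrix exceed $\sqrt\epsilon$ in absolute value. It is therefore enough to make $|y^TJ^jz|$ small for all unit vectors with supports of that size.

For fixed unit vectors, $y^TJ^jz\to0$ in probability, uniformly, by the conditioning argument of Lemma 7. It is $C_n$-Lipschitz in $J$ on $\mathcal E$. On that event, it exceeds a fixed $\delta$ in absolute value with probability at most $2e^{-c_n\delta^2M}$. The sparse unit vectors have a $1/4$-net, taken support by support, of size $\exp(C\epsilon\log(1/\epsilon)M)$. A union bound proves the claim for small $\epsilon$.

By Proposition 6 with $r'=-r$, all orbits from the cube enter an arbitrarily small ball about $0$ at a fixed time. By the claim and $F(0)=0$, they then stay in the ball of radius $\epsilon$. Hence, for some $\beta<1$ and all $\ell,s$,

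$$
\|F^\ell r\|\le C\beta^\ell,\qquad |F^\ell r^{(j)}-F^\ell r|\le C\beta^\ell,\qquad \|\nabla F^\ell(F^sr)\|_{\rm op}\le C\beta^\ell.\tag{22}
$$

Let $T_s$ have columns $F^sr^{(j)}-F^sr$. Taylor's theorem gives

$$
T_{s+1}=\nabla F(F^sr)T_s+E_s,\qquad |(E_s)_{ij}|\le C\big((JT_s)_{ij}^2+|T_se_j|^2/M\big).
$$

The last bound has column sums at most $C\beta^{2s}$ and row sums at most $C\|T_s\|_{\rm op}^2$. So $\|E_s\|_{\rm op}\le C\beta^s\|T_s\|_{\rm op}$. By (22),

$$
\|T_\ell\|_{\rm op}\le C\beta^\ell\Big(1+\sum_{s<\ell}\|T_s\|_{\rm op}\Big).
$$

The bracket grows by a factor of at most $1+C\beta^\ell$ at step $\ell$, so it stays bounded. ∎

### 4.7 Proof of Theorem 2

Let $I$ be the mutual information between $J$ and the data. The rate–distortion bound for $M^2$ independent Gaussian entries gives

$$
\mathrm{Err}\ge g^2\exp(-2I/M^2).\tag{23}
$$

The stimulus is independent of $J$, so $I\le Nk\log2$. This proves (a).

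For (b) and (c) we use a consequence of Jensen's inequality. For any random vector $Y$ and event $\mathcal A$,

$$
y^T\mathbf E[Y\mid\mathcal A]\le\log\mathbf Ee^{y^TY}+\log(1/\mathbf P(\mathcal A)).\tag{24}
$$

In particular, if $Y$ is centered and $\sigma$-sub-Gaussian and $W$ takes at most $2^n$ values, then $\mathbf E|\mathbf E[Y\mid W]|^2\le2\sigma^2n$.

*Part (b).* By (a) we may assume $k\le M/2$. Reveal the observations one at a time, in random order within each bin. Let $\mathcal O$ be what has been revealed before some observation in bin $t$, and put $\check r=\mathbf E_J[r_t\mid\mathcal O]$.

A response with mean $\check r_i$ has relative entropy at most $\check r_i^2$ from a fair coin. The next index is uniform over at least $M/2$ neurons. This observation therefore adds at most $2\mathbf E|\check r|^2/M$ to $I$. We show that

$$
\mathbf E_J|\check r|^2\le C_gk.\tag{25}
$$

Let $\mu_\ell(r)=\mathbf E_J[r_\ell\mid r_0=r]$. Then $r_t=\sum_{\ell=0}^t\Delta_\ell$, where

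$$
\Delta_\ell=\mu_\ell(r_{t-\ell})-\mu_{\ell+1}(r_{t-\ell-1})\quad(\ell<t),\qquad \Delta_t=\mu_t(r_0).
$$

These are martingale differences, the last being centered by symmetry. Condition on the observation indices and on all states before time $t-\ell$. The rest of $\mathcal O$ then has at most $k(\ell+1)$ bits. If $\Delta_\ell$ is conditionally $\sigma_\ell$-sub-Gaussian, (24) and Jensen's inequality give

$$
\big(\mathbf E_J|\mathbf E_J[\Delta_\ell\mid\mathcal O]|^2\big)^{1/2}\le\sigma_\ell\sqrt{2k(\ell+1)}.\tag{26}
$$

For $g\le g_0$, Lemma 4 gives $\sigma_\ell=C2^{-\ell}$ on $\mathcal E$. Summing (26) proves (25) with an absolute constant. The event $\mathcal E^c$ adds at most $2e^{-M/2}\le Ck/M$ per observation. Thus $I\le CNk^2/M$.

For general $g$, take $\beta$ from Lemma 10 and fix $L$ with $\beta^L\le\sqrt\rho$. By (8), for $\ell<L$ the vector $\Delta_\ell$ is within $C_LM^{1/4}$ of the conditionally centered version of $F^\ell r_{t-\ell}$. By Lemma 10, that vector satisfies (26) with $\sigma_\ell=C_g\beta^\ell$. The remaining terms, if any, sum to $\mu_L(r_{t-L})$, whose norm is at most $C_g\sqrt{\rho M}+C_LM^{1/4}$.

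So (25) holds whp, with $C_g$ independent of $\rho$. Hence $I\le Nk(C_g\rho+o(1))$. Both claims in (b) now follow from (23).

*Part (c).* We bound the Fisher information of the measurements, following the approach of Barnes et al. (2020) for independent samples. Fix the auxiliary randomness, and write $W=(W_1,\dots,W_N)$. The trace of the Fisher information for $\Theta^H$ is

$$
\mathcal I=\mathbf E_J\Big\|\sum_{t=1}^N\mathbf E_J[\Xi_t\mid W]\Big\|_F^2,\qquad \Xi_t=(r_t-\tanh U_{t-1})\,r_{t-1}^T.
$$

On $\mathcal E$, the decomposition in part (b) shows that $r_{t-1}$ is centered and $C$-sub-Gaussian, uniformly in $t$. For a matrix $Y$ with $\|Y\|_F\le c$, and a standard normal vector $Z$,

$$
\mathbf E_Je^{\operatorname{tr}Y^T\Xi_t}\le\mathbf E_Je^{|Yr_{t-1}|^2/2}\le\mathbf Ee^{C|Y^TZ|^2}\le2.
$$

By (24), $\|\mathbf E_J[\Xi_t\mid\mathcal A]\|_F\le C\log(2/\mathbf P_J(\mathcal A))$. For a variable with at most $2^n$ values, the negative log-probability of the outcome exceeds $n+s$ with probability at most $e^{-s}$. So conditioning $\Xi_t$ on $n\ge1$ bits gives a mean square of at most $Cn^2$.

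Lemma 4, applied to indicator functions, shows that any two rows of $P^n$ are within $M^{3/2}2^{-n}$ in total variation. Let $\tau=\lceil C\log(MN)\rceil$, with $C$ large. Fix a residue class of times $t$ modulo $2\tau$. Let $\mathcal R$ consist of the states at the nonnegative times $t\pm\tau$, extending the chain past $N$ if necessary. Given $\mathcal R$, the stretches between these times are independent.

The joint law of $(r_{t-1},r_t)$ and the endpoints of its stretch is within $(MN)^{-4}$ of the product of their laws. By a maximal coupling within each stretch, we can therefore construct $\Xi_t'$ with the law of $\Xi_t$, independent of $\mathcal R$, and with $\mathbf P_J(\Xi_t'\ne\Xi_t)\le(MN)^{-4}$. Replacing every $\Xi_t$ by $\Xi_t'$ changes $\sqrt{\mathcal I}$ by at most $C$.

Given $\mathcal R$, measurements after time $t+\tau$ depend on this stretch only through earlier measurements. Hence

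$$
\mathbf E_J[\Xi_t'\mid\mathcal R,W]=\mathbf E_J[\Xi_t'\mid\mathcal R,W_{\le t+\tau}].
$$

Also, $\Xi_t'$ is centered and independent of $(\mathcal R,W_{\le t-\tau})$. Within the residue class, these conditional means are thus martingale differences, each with mean square at most $C(k\tau)^2$.

Apply Jensen's inequality to remove $\mathcal R$, and Cauchy–Schwarz over the $2\tau$ classes. This gives $\mathcal I\le CNk^2\tau^3$ on $\mathcal E$. For every $J$ we have $\mathcal I\le NM^2$, so also $\mathbf E\mathcal I\le CNk^2\tau^3$.

The van Trees inequality (Gill and Levit, 1995) bounds the mean-squared error of each entry below by the reciprocal of its prior information plus its mean Fisher information. The prior information is $M/g^2$. Averaging over entries and using convexity gives

$$
\mathrm{Err}\ge\frac{g^2}{1+g^2\,\mathbf E\mathcal I/M^3},
$$

which proves (c). ∎
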